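# A Self-Consistent Wick Estimator for Stochastic Differential Equations Driven by Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an equation driven by fractional Brownian motion with $H>1/2$, the Wick product in the Nadaraya–Watson drift estimator depends on the unknown drift. We ask what is lost when it is computed from the estimator itself. We show that, for every sample, the Wick correction is a monotone operator on nonincreasing drifts. Hence a shape-constrained self-consistent estimator always exists, is unique, and is never farther from the truth than its oracle version. It is consistent however fast the bandwidth tends to zero. From one finely sampled path of length $T$, it recovers the drift and the logarithm of the Malliavin derivative with quadratic risk of order $T^{2H-2}+T^{-1/(1+H)}$. This rate is minimax for every $H\in(1/2,1)$.

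## 1. Introduction

Let $X$ solve the stochastic differential equation
$$
dX_t=b(X_t)\,dt+\sigma\,dB^H_t,\qquad X_0=x_0,\tag{1}
$$
where $B^H$ is a fractional Brownian motion (fBm). The index $H\in(\frac12,1)$ and the constant $\sigma>0$ are known. The drift $b$ is unknown and dissipative, with Lipschitz constant at most a known $L$. The data are $X_{t_0},\dots,X_{t_n}$, where $t_k=k\alpha$. We put $T=n\alpha$ and $\Delta_kX=X_{t_{k+1}}-X_{t_k}$.

For a parametric drift, likelihood methods are due to Kleptsyna and Le Breton (2002) and Tudor and Viens (2007). Least squares estimators based on the Skorokhod integral were studied by Hu and Nualart (2010) and Hu, Nualart and Zhou (2019).

In the nonparametric case, Saussereau (2014) studied a time-weighted kernel estimator. Comte and Marie (2019) showed that the plain kernel estimator with a pathwise integral tends to zero. With a Skorokhod integral they obtained a pointwise squared error of order about $T^{-2(1-H)/3}$. Han and Zhang (2022) proposed a discrete version, which they analyze in the form
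$$
\frac{\sum_{k<n}K((X_{t_k}-x)/h)\diamond\Delta_kX}{\alpha\sum_{k<n}K((X_{t_k}-x)/h)},\tag{2}
$$
where the Wick product $\diamond$ acts on the noise part of the increment. Their only condition on the bandwidth is $h\to0$.

The quantity (2) is not a statistic. Indeed, with $\phi(r)=\sigma^2H(2H-1)r^{2H-2}$,
$$
f(X_{t_k})\diamond\Delta_kX=f(X_{t_k})\Delta_kX-f'(X_{t_k})\int_0^{t_k}\!\!\int_{t_k}^{t_{k+1}}\phi(r-s)\,e^{\int_s^{t_k}b'(X_u)du}\,dr\,ds,\tag{3}
$$
and the correction contains $b'$.

The idea of inserting the estimator into its own correction is due to Marie (2023a, 2023b), who observes $N$ copies of $X$. See also Amorino, Nourdin and Shevchenko (2025) and Amorino, Coutin and Marie (2025). Marie obtains the fixed point from the contraction principle, under a smallness condition. In the nonparametric result (Marie, 2023b), the horizon shrinks like $N^{-1/(4H)}$ and the quadratic risk bound is $N^{-(2H-1)/(10H)}$. On one long path the correction is as large as the signal, so this argument does not apply.

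We therefore ask: *can (2) be made self-consistent for every sample and every bandwidth, and what does it cost not to know the Wick product?*

We first write the correction in (3) in terms of the data and a candidate drift $\beta$. Put
$$
\nabla_kf=\frac{f(X_{t_k})-f(X_{t_{k-1}})}{X_{t_k}-X_{t_{k-1}}},\qquad
a_k(\beta)=\sum_{i=0}^{k-1}\gamma_{k-i}\exp\Big(\alpha\sum_{l=i+1}^k\nabla_l\beta\Big),
$$
where $\gamma_m=\sigma^2\mathbb E(\Delta_0B^H\Delta_mB^H)$, $\nabla_0f=0$ and $0/0=0$. We use the triangular kernels $K_j(x)=(1-|x/h-j|)_+$, $j\in\mathbb Z$. Let $S_j=\frac1n\sum_{k<n}K_j(X_{t_k})$ and $\mathcal J=\{j:S_j>0\}$. This set has at most $2n$ elements, whatever $h$ is.

For $\theta\in\mathbb R^{\mathcal J}$ let $\beta_\theta=\sum_{j\in\mathcal J}\theta_jK_j$. The estimator (2) at $x=jh$, with the discretized correction computed from $\beta_\theta$, is
$$
R_j(\theta)=\frac1{TS_j}\sum_{k<n}\big[K_j(X_{t_k})\Delta_kX-\nabla_kK_j\;a_k(\beta_\theta)\big].
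$$
Let $\Pi$ be the projection, for the inner product $\langle\theta,\theta'\rangle_S=\sum_jS_j\theta_j\theta'_j$, onto
$$
\Theta=\{\theta\in\mathbb R^{\mathcal J}:\ 0\le\theta_j-\theta_{j'}\le Lh(j'-j)\text{ for }j<j'\}.
$$
The *self-consistent Wick estimator* is defined by
$$
\hat\theta=\Pi R(\hat\theta).\tag{4}
$$
The function $\hat b$ interpolates the points $(jh,\hat\theta_j)$ linearly and is constant beyond the extreme ones.

With $\bar X$ the stationary solution, we measure an error $g$ by
$$
Q_b(g)=\mathbb E\,g(\bar X_0)^2+\mathbb E\int_0^1\Big(\int_0^rg'(\bar X_u)\,du\Big)^2dr.\tag{5}
$$
The first term is the usual integrated squared error. Since $\log(D_0\bar X_r/\sigma)=\int_0^rb'(\bar X_u)du$, the second is the squared error in the logarithm of the Malliavin derivative, which is the unknown factor in (3).

Our answer has three parts.

1. Equation (4) has exactly one solution for every sample, horizon and bandwidth. With $\theta^0=(b(jh))_{j\in\mathcal J}$, it always satisfies $\|\hat\theta-\theta^0\|_S\le\|R(\theta^0)-\theta^0\|_S$. So it does at least as well as the oracle that computes the correction from the true drift (Theorem 6).
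2. For some $\kappa=\kappa(H)>0$ we have $\mathbb E\,Q_b(\hat b-b)\le C(T^{2H-2}+T^{-1/(1+H)}+\alpha^\kappa+h^{(1-H)/(2H)})$. No negative power of $h$ appears (Theorem 11).
3. No estimator improves on $T^{2H-2}+T^{-1/(1+H)}$, even with continuous observation (Theorem 12).

The new ingredient is that $-R$ is monotone on $\Theta$.

Section 2 contains the assumptions and the estimates on $X$ that we need. Section 3 proves the monotonicity and the three results.

## 2. Preliminaries

We write $B^H_t=c_H\int_{\mathbb R}\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big)dW_u$ for a two-sided Brownian motion $W$. Let $\mathcal F_t$ be generated by the increments of $W$ before $t$. Let $\mathbb E_t=\mathbb E(\cdot\,|\mathcal F_t)$, and let $\|\cdot\|_p$ be the norm of $L^p(\Omega)$. For fixed $t$,
$$
\sigma(B^H_{t+r}-B^H_t)=\int_0^r\mu(u)\,du+\tilde B_r,\qquad \tilde B_r=\sigma c_H\int_t^{t+r}(t+r-u)^{H-1/2}dW_u.\tag{6}
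$$
Here $\tilde B$ is independent of $\mathcal F_t$. The process $\mu$ is $\mathcal F_t$-measurable, centered Gaussian and smooth on $(0,\infty)$, with $\|\mu(r)\|_2\le Cr^{H-1}$ and $\|\mu'(r)\|_2\le Cr^{H-2}$.

Let $u$ be adapted and vanish outside a bounded interval. Adding $\int u$ to $\sigma B^H$ amounts to adding $\int v$ to $W$, where $v$ is a constant multiple of the left fractional derivative of $u$ of order $H-\frac12$. The process $v$ is adapted, and Plancherel's theorem gives
$$
\int v_t^2\,dt\le C|u|_*^2,\qquad |u|_*^2:=\iint_{\mathbb R^2}\frac{|u_t-u_s|^2}{|t-s|^{2H}}\,ds\,dt.\tag{7}
$$
For an interval $I$ we have $|\mathbf 1_I|_*=C|I|^{1-H}$.

The following assumptions are in force.

i. The drift belongs to $\mathcal B=\{b\in C^1:\ -L\le b'\le-M,\ |b(0)|\le L\}$, where $0<M<L$.

ii. $\alpha\le1$, $h\le1$ and $T\ge2$.

The estimator uses neither $M$ nor the bound on $b(0)$. Positive constants $c,C$ depend only on $H,\sigma,L,M,x_0$, and $C_p$ may also depend on $p$.

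The Malliavin derivative (Nualart, 2006) of the solution is $D_sX_t=\sigma J_{s,t}$ for $0\le s\le t$, where
$$
J_{s,t}=\exp\int_s^tb'(X_u)\,du\le e^{-M(t-s)}.
$$
Solutions with the same noise approach each other at rate $M$, and $\bar X$ is their limit as the starting time tends to $-\infty$. If $Z_t=\sigma\int_{-\infty}^te^{-M(t-s)}dB^H_s$, then $\frac d{dt}|X-Z|\le-M|X-Z|+C(1+|Z|)$. Hence, for $p\ge1$,
$$
\Big\|\sup_{[t,t+1]}|X|\Big\|_p\le C\sqrt p,\qquad\|X_t-X_s\|_p\le C_p|t-s|^H,\tag{8}
$$
and the same holds for $\bar X$. The law $\pi$ of $\bar X_0$ has a density that is bounded below on compact sets (Li, Panloup and Sieber, 2023, Theorem 1.1).

We denote by $\bar P$ the law of $\bar X$ on a time window, whose length will be clear from the context, and by $\bar E$ the integral against $\bar P$. The ergodic property we need follows from a coupling in the manner of Hairer (2005).

**Theorem 1.** *For $p\ge2$ there is $d_0\ge2$ with the following property. If $t\ge0$, $\tau\ge1$ and $d\ge d_0\tau$, then the conditional law of $X|_{[t+d,t+d+\tau]}$ given $\mathcal F_t$ has a density $\rho$ with respect to $\bar P$, and*
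$$
\mathbb E\,\bar E|\rho-1|^p\le C_p(\tau/d)^{p(1-H)}.
$$

**Proof of Theorem 1.** By (6), this conditional law $\nu$ is determined by $(x,\mu)$, where $x=X_t$. Let $(x^*,\mu^*)$ be an independent copy of the corresponding pair for $\bar X$, and let $\nu^*$ be the law it determines. Freeze both pairs, count time from $t$, and drive the two solutions $X,X^*$ by the same $\tilde B$. The difference $y=X_{d-1}-X^*_{d-1}$ satisfies $|y|\le z$, where
$$
z=e^{-M(d-1)}|x-x^*|+\int_0^{d-1}e^{-M(d-1-r)}|\mu-\mu^*|\,dr+\int_{d-1}^\infty|(\mu-\mu^*)'|\,dr.
$$

On $[d-1,d+\tau]$ add to the drift of $X^*$ the control $u=\mu-\mu^*+y\mathbf 1_{[d-1,\varsigma]}$, where $\varsigma\ge d-1$ is the first meeting time. Since $b$ is decreasing, $\varsigma\le d$, and the solutions agree after $\varsigma$. The control is a superposition of indicators of intervals of length at most $\tau+1$, with total weight at most $3z$. By (7), $\int v^2\le\zeta^2$ with $\zeta=C\tau^{1-H}z$.

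By Girsanov's theorem, $d\nu/d\nu^*$ is a conditional expectation of the stochastic exponential of a martingale whose bracket is at most $\zeta^2$. The Jensen and Burkholder inequalities give
$$
\int|d\nu/d\nu^*-1|^p\,d\nu^*\le C_p\,\zeta^pe^{C_p\zeta^2}.
$$
The left side is convex in $\nu^*$, and the mean of $\nu^*$ is $\bar P$. By (6) and (8), $\|\zeta\|_q\le C\sqrt q\,(\tau/d)^{1-H}$ for all $q\ge1$. Taking expectations proves the claim when $d_0$ is large. $\square$

The next identity is the stationary form of the fact that Skorokhod integrals are centered.

**Proposition 2.** *For every Lipschitz function $g$,*
$$
\bar E[(bg)(X_0)]+\int_0^\infty\phi(\tau)\,\bar E[g'(X_0)J_{-\tau,0}]\,d\tau=0.
$$

**Proof of Proposition 2.** Since $\pi$ has a density, mollification reduces the claim to $g\in C^1$. By stationarity $\int_{\bar X_0}^{\bar X_\varepsilon}g(x)dx$ has mean zero, so $\mathbb E[g(\bar X_0)(\bar X_\varepsilon-\bar X_0)]=O(\varepsilon^{2H})$. By (1) and Gaussian integration by parts, this expectation equals
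$$
\int_0^\varepsilon\Big(\bar E[g(X_0)b(X_r)]+\int_0^\infty\phi(r+\tau)\,\bar E[g'(X_0)J_{-\tau,0}]\,d\tau\Big)dr.
$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. $\square$

Let $P_\delta$ be the operator that averages a function over each cell $[j\delta,(j+1)\delta)$. Oscillatory estimates like the one in the next proof go back to Catellier and Gubinelli (2016).

**Proposition 3.** *For $0\le t-s\le1$, the path $X|_{[s,t]}$ has an occupation density $\ell=\ell_{s,t}$, and for all $p\ge1$ and $\delta>0$,*
$$
\mathbb E\|\ell\|_{L^2}^{2p}\le C_p,\qquad\mathbb E\|\ell-P_\delta\ell\|_{L^2}^{2p}\le C_p\,\delta^{p(1/H-1)}.
$$
*The same holds for $\bar X$.*

**Proof of Proposition 3.** Let $f$ be real and adapted on $[s,t]$ with $|f|\le C$, and put $G_u=\int_s^uf$. The identity $G_t^p=p(p-1)\int_s^tG_u^{p-2}f_u\int_u^tf_r\,dr\,du$ and induction over even $p$ show that
$$
\int_u^t|\mathbb E_uf_r|\,dr\le\delta\ \text{ for all }u\quad\Longrightarrow\quad\Big\|\int_s^tf\Big\|_p\le C_p\,\delta^{1/2}.\tag{9}
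$$

Apply (6) at time $u$, and compare $X$ with the solution obtained by deleting $\tilde B$. By Gronwall's inequality, for $r\le2$, the variable $X_{u+r}$ is the sum of an $\mathcal F_u$-measurable term, of $\tilde B_r$, and of a remainder bounded by $C\int_0^r|\tilde B|$. Therefore
$$
|\mathbb E_ue^{i\xi X_{u+r}}|\le e^{-c\xi^2r^{2H}}+C|\xi|r^{1+H}.\tag{10}
$$

We now bound $\int_s^te^{i\xi X_r}dr$ for $|\xi|\ge1$. Let $\varepsilon=|\xi|^{-3/(4H)}$. The interval $[s,s+\varepsilon]$ contributes at most $|\xi|^{-1/(2H)}$. For later $r$, write $e^{i\xi X_r}=\mathbb E_{r-\varepsilon}e^{i\xi X_r}+f_r$. By (10), the first term is at most $C|\xi|^{-1/(2H)}$ in modulus. Also $\mathbb E_uf_r=0$ for $r\ge u+\varepsilon$, so (10) gives
$$
\int_u^t|\mathbb E_uf_r|\,dr\le C|\xi|^{-1/H}+C|\xi|\varepsilon^{2+H}\le C|\xi|^{-1/H}.
$$
Applying (9) to the real and imaginary parts, we obtain
$$
\Big\|\int_s^te^{i\xi X_r}dr\Big\|_p\le C_p(1+|\xi|)^{-1/(2H)}.\tag{11}
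$$

As $1/H>1$, the Plancherel and Minkowski inequalities give the existence of $\ell$ and the first bound. They also bound the $L^p(\Omega)$ norm of $\|\ell(\cdot+y)-\ell\|^2_{L^2}$ by $C_p|y|^{1/H-1}$. The second bound follows, because $\|\ell-P_\delta\ell\|_{L^2}^2\le\frac1{2\delta}\int_{-\delta}^\delta\|\ell(\cdot+y)-\ell\|_{L^2}^2\,dy$. $\square$

Let $Y$ be the polygonal path through the points $(t_k,X_{t_k})$. Each $\Delta_kX$ has a nonvanishing Malliavin derivative, so it is nonzero almost surely. Thus $\alpha\nabla_kf=\int_{t_{k-1}}^{t_k}f'(Y_u)du$ for Lipschitz $f$. For a function $g$, let $g_h=\sum_{j\in\mathbb Z}g(jh)K_j$ be its linear interpolant, so that $g_h'=P_hg'$. Put
$$
\Gamma(s,t)=\sup_{\|g'\|_\infty\le L}\Big|\int_s^tg_h'(Y_u)\,du-\int_s^tg'(X_u)\,du\Big|.
$$

**Proposition 4.** *There is $\kappa\in(0,2H-1]$, depending only on $H$, such that for $0\le s\le t\le T$,*
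$$
\mathbb E\,\Gamma(s,t)\le C(1+t-s)\big(\alpha^\kappa+h^{(1-H)/(2H)}\big).
$$

**Proof of Proposition 4.** By subadditivity we may take $t-s\le1$. Let $\ell^Y$ be the occupation density of $Y|_{[s,t]}$. Then
$$
\Gamma(s,t)=L\|P_h\ell^Y-\ell\|_{L^1}\le L\|\ell^Y-\ell\|_{L^1}+L\|P_h\ell-\ell\|_{L^1}.
$$
All these functions vanish outside an interval $I$ with $\mathbb E|I|\le C$. By Proposition 3, the last term has mean at most $Ch^{(1-H)/(2H)}$.

Fix $a\in(\frac2{1+H},\frac1H)$ and let $\delta=(2\alpha)^{1/a}$. Let $\chi$ be a Schwartz function with integral one whose Fourier transform is supported in $[-1,1]$, and put $\chi_\delta=\delta^{-1}\chi(\cdot/\delta)$. We have
$$
\|\ell^Y-\ell\|_{L^1}\le\|\ell^Y-\chi_\delta*\ell^Y\|_{L^1}+|I|^{1/2}\|\chi_\delta*\ell^Y-\ell\|_{L^2}.\tag{12}
$$

The $k$th step contributes to $\ell^Y$ an indicator multiplied by $\alpha/|\Delta_kX|$. It therefore contributes at most $C\alpha\min(1,\delta/|\Delta_kX|)$ to the first term of (12). Since $\|\Delta_kX-\sigma\Delta_kB^H\|_1\le C\alpha$, we have $\mathbb P(|\Delta_kX|\le y\alpha^H)\le Cy+C\alpha^{1-H}/y$. So the mean of the first term is at most $Cy+C(\alpha^{1-H}+\alpha^{1/a-H})/y$ for every $y>0$. Optimizing in $y$ gives a positive power of $\alpha$.

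For the second term, note that (10) also holds for $Y$ when $2\alpha\le r\le1$. Indeed, $Y_{u+r}$ is a convex combination of two values of $X$ at times in $[u+r/2,u+2r]$, and the kernel in (6) is increasing. For $1\le|\xi|\le1/\delta$, put $\varepsilon=|\xi|^{-a}\ge2\alpha$. Expand the square below, and condition at time $r-\varepsilon$ whenever the two time variables $u<r$ are at least $2\varepsilon$ apart. This gives
$$
\mathbb E\Big|\int_s^te^{i\xi Y_r}dr\Big|^2\le C\big(\varepsilon+e^{-c\xi^2\varepsilon^{2H}}+|\xi|\varepsilon^{1+H}\big)\le C|\xi|^{1-a(1+H)}.
$$
Combine this with (11) and with $\delta+\|Y_r-X_r\|_2\le C\alpha^H$. The Fourier transform of $\chi_\delta*\ell^Y-\ell$ then has second moment at most $C\min(\xi^2\alpha^{2H},|\xi|^{1-a(1+H)})$. Since $a(1+H)>2$, its integral is at most a constant times a positive power of $\alpha$. $\square$

## 3. Existence and asymptotic behavior of the estimator

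We begin with the monotonicity, which is a deterministic fact.

**Lemma 5.** *Let $\theta,\theta'\in\Theta$, $f=\beta_\theta-\beta_{\theta'}$ and $w_{i,k}=\alpha\sum_{l=i+1}^k\nabla_lf$. For every sample,*
$$
\mathcal E(\theta,\theta'):=\langle R(\theta')-R(\theta),\theta-\theta'\rangle_S\ge\frac1{2\alpha T}\sum_{0\le i<k<n}(\gamma_{k-i}-\gamma_{k-i+1})\,e^{-L(t_k-t_i)}\,w_{i,k}^2\ge0.
$$

**Proof of Lemma 5.** For $m\ge1$,
$$
\gamma_m=\int_0^\infty\phi(\tau)\,(\alpha-|\tau-t_m|)_+\,d\tau,\tag{13}
$$
so $\gamma_m$ is positive and decreasing. By the definition of $R$,
$$
T\mathcal E(\theta,\theta')=\sum_{k<n}\nabla_kf\,\big(a_k(\beta_\theta)-a_k(\beta_{\theta'})\big)=\sum_{i<k<n}c_{i,k}\,w_{i,k}\nabla_kf,
$$
where
$$
c_{i,k}=\gamma_{k-i}\int_0^1\exp\Big(\alpha\sum_{l=i+1}^k\nabla_l(\beta_{\theta'}+uf)\Big)du.
$$

At the points $X_{t_0},\dots,X_{t_{n-1}}$, the function $\beta_{\theta'}+uf$ agrees with a nonincreasing $L$-Lipschitz function. Its difference quotients therefore lie in $[-L,0]$. So the last integral is nonincreasing in $k$ and is at least $e^{-L(t_k-t_i)}$. With $c_{i,n}=0$, this gives
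$$
c_{i,k}-c_{i,k+1}\ge(\gamma_{k-i}-\gamma_{k-i+1})\,e^{-L(t_k-t_i)}.
$$
Moreover $w_{i,i}=0$ and
$$
\alpha\,w_{i,k}\nabla_kf=w_{i,k}(w_{i,k}-w_{i,k-1})\ge\tfrac12(w_{i,k}^2-w_{i,k-1}^2).
$$
Summation by parts in $k$, for each fixed $i$, finishes the proof. $\square$

The map $R$ is Lipschitz on $\Theta$, because all exponents are nonpositive there. Let $\Lambda$ be a Lipschitz constant for $\|\cdot\|_S$. It depends on the sample and need not be small.

**Theorem 6.** *For every sample and all $\alpha,h>0$, equation (4) has a unique solution $\hat\theta$. With $\omega=1/(1+\Lambda^2)$, the iteration $\theta\mapsto\Pi((1-\omega)\theta+\omega R(\theta))$ converges to it geometrically from any point of $\Theta$. For every $\theta\in\Theta$, and in particular for $\theta=\theta^0$,*
$$
\|\hat\theta-\theta\|_S^2+\|R(\theta)-\hat\theta\|_S^2\le\|R(\theta)-\theta\|_S^2.
$$

**Proof of Theorem 6.** We use the classical argument of Lions and Stampacchia (1967). For every $\omega\in(0,1]$, including $\omega=1$, the fixed points of the iteration are the points $\hat\theta\in\Theta$ such that
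$$
\langle R(\hat\theta)-\hat\theta,\hat\theta-\theta\rangle_S\ge0\quad\text{for all }\theta\in\Theta.\tag{14}
$$
By Lemma 5, one step multiplies squared distances by at most $(1-\omega)^2+\omega^2\Lambda^2$. For the stated $\omega$ this equals $\Lambda^2/(1+\Lambda^2)<1$, which proves the first two claims.

Adding $\mathcal E(\hat\theta,\theta)$ to (14) gives
$$
\langle R(\theta)-\hat\theta,\hat\theta-\theta\rangle_S\ge\mathcal E(\hat\theta,\theta)\ge0.\tag{15}
$$
The last claim follows by expanding $\|(R(\theta)-\hat\theta)+(\hat\theta-\theta)\|_S^2$. $\square$

**Remark 1.** The same argument applies to continuously observed parametric models. Let $\beta_\theta=\theta^\top f$, where $f\in C^1(\mathbb R;\mathbb R^m)$ has bounded derivative. Let $\Theta$ be closed and convex, with $\beta_\theta'\le0$ on $\Theta$. Suppose that $S=\int_0^T(ff^\top)(X_t)dt$ is invertible, put $\|\theta\|_S^2=\theta^\top S\theta$, and let
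$$
R(\theta)=S^{-1}\Big(\int_{X_0}^{X_T}f(x)\,dx-\int_0^T\!\!\int_0^tf'(X_t)\,e^{\int_s^t\beta_\theta'(X_u)du}\phi(t-s)\,ds\,dt\Big).
$$
If $b=\beta_{\theta^0}$ with $\theta^0\in\Theta$, then $R(\theta^0)$ is exactly the Skorokhod least squares estimator of Hu, Nualart and Zhou (2019). With integrals in place of sums and $\phi$ in place of $\gamma$, the summation by parts in Lemma 5 becomes
$$
\int_s^Tc_{s,t}\,w_{s,t}\,\partial_tw_{s,t}\,dt=\tfrac12c_{s,T}w_{s,T}^2-\tfrac12\int_s^Tw_{s,t}^2\,\partial_tc_{s,t}\,dt\ge0.
$$
So Theorem 6 holds in this setting for every $T$, with no smallness condition. It also holds after summing over several observed paths.

We turn to the risk. By (13), $\gamma_m-\gamma_{m+1}\ge c\alpha^3$ when $t_m\le2$. Let $\underline s$ be the largest grid time not exceeding $s$, and put
$$
Q^{(n)}(g)=\sum_jS_j\,g(jh)^2+\frac1T\int_0^{T-1}\!\!\int_0^1\Big(\int_{\underline s}^{\underline{s+r}}g_h'(Y_u)\,du\Big)^2dr\,ds.
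$$
For $g=\hat b-b$, inequality (15) with $\theta=\theta^0$ and Lemma 5 give
$$
\begin{aligned}
c\,Q^{(n)}(g)&\le\langle R(\theta^0)-\theta^0,\hat\theta-\theta^0\rangle_S\\
&=\frac1T\sum_{k<n}g_h(X_{t_k})\Delta_kX-\frac1n\sum_{k<n}(bg)_h(X_{t_k})-\frac1T\sum_{k<n}\nabla_kg_h\;a_k(b_h)\\
&=:I-II-III.
\end{aligned}\tag{16}
$$

We compare these terms with continuous ones. Let $\mathbb U=\mathbb R\oplus L^2[0,1]$ and
$$
\Phi_sg=\Big(g(X_s),\ r\mapsto\int_s^{s+r}g'(X_u)\,du\Big)\in\mathbb U,\qquad Q^T(g)=\frac1T\int_0^T\|\Phi_sg\|^2ds.
$$
Thus $Q_b(g)=\bar E\|\Phi_0g\|^2$. Put also
$$
U_\tau(g)=\frac1T\int_\tau^{T\vee\tau}g'(X_t)J_{t-\tau,t}\,dt,\qquad N(g)=\frac1T\int_0^T(bg)(X_t)\,dt+\int_0^\infty\phi(\tau)U_\tau(g)\,d\tau.
$$

Let $\mathcal G$ be the class of $L$-Lipschitz functions with $|g(0)|\le C_0$, where the constant $C_0$ is fixed in the proof of Theorem 11. Let $e_n=\alpha^\kappa+h^{(1-H)/(2H)}+T^{-1}$. We write $\approx$ between two quantities if their difference is bounded, uniformly in $g\in\mathcal G$, by a random variable with mean at most $Ce_n$.

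**Lemma 7.** *We have $Q^{(n)}\approx Q^T$, $I\approx0$ and $II+III\approx N$.*

**Proof of Lemma 7.** The derivatives of $g^2$ and $bg$ are bounded by $C(1+|x|)$. By (8),
$$
\sum_jS_j\,g(jh)^2=\frac1n\sum_{k<n}(g^2)_h(X_{t_k})\approx\frac1T\int_0^Tg(X_t)^2dt,\qquad II\approx\frac1T\int_0^T(bg)(X_t)\,dt.
$$
The inner integrals in $Q^{(n)}$ and $Q^T$ are bounded and differ by at most $2L\alpha+\Gamma(s,s+r)$. Proposition 4 now gives $Q^{(n)}\approx Q^T$.

Next,
$$
T|I|\le\Big|\int_{X_0}^{X_T}g_h(x)\,dx\Big|+\frac L2\sum_{k<n}(\Delta_kX)^2.
$$
Since $\kappa\le2H-1$, this shows $I\approx0$.

For $III$, define $J^Y$ and $U^Y$ like $J$ and $U$, with $(Y,b_h,g_h)$ in place of $(X,b,g)$. Note that $-L\le b_h'\le-M$. Hence the functions $t\mapsto J_{t-\tau,t}$, $t\mapsto J^Y_{t-\tau,t}$ and $\tau\mapsto U^Y_\tau$, and their derivatives, are bounded by $Ce^{-M\tau}$. Grouping the terms of $III$ by $m=k-i$ and using (13), we get
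$$
III=\sum_{m\ge1}\frac{\gamma_m}\alpha\big(U^Y_{t_m}+O(\alpha e^{-Mt_m})\big)=\int_0^\infty\phi(\tau)U^Y_\tau\,d\tau+O(\alpha^{2H-1}).
$$

In $U^Y_\tau$, first replace $J^Y$ by $J$, using $|J^Y_{t-\tau,t}-J_{t-\tau,t}|\le e^{-M\tau}\Gamma(t-\tau,t)$. Then cut $[\tau,T]$ into at most $T+1$ intervals $[s,s']$ of length at most one. On each, integration by parts gives
$$
\Big|\int_s^{s'}\big(g_h'(Y_t)-g'(X_t)\big)J_{t-\tau,t}\,dt\Big|\le Ce^{-M\tau}\Big(\Gamma(s,s')+\int_s^{s'}\Gamma(s,t)\,dt\Big).
$$
By Proposition 4, $\mathbb E\sup_{\mathcal G}|U^Y_\tau-U_\tau|\le C(1+\tau)e^{-M\tau}e_n$. It remains to integrate against $\phi$. $\square$

To control $Q^T$ and $N$ uniformly, we use the effective dimension, as in kernel ridge regression (Caponnetto and De Vito, 2007). Let $\mathbb V$ be the Hilbert space with norm
$$
\|g\|_{\mathbb V}^2=g(0)^2+\int_{\mathbb R}\frac{g'(x)^2}{1+x^2}\,dx.
$$
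The class $\mathcal G$ is bounded in $\mathbb V$. Since $\int_0^rg'(X_u)du=\int g'\ell_{0,r}$, the operator $\Phi=\Phi_0:\mathbb V\to\mathbb U$ is Hilbert–Schmidt. By (8) and Proposition 3, $\bar E\|\Phi\|_{HS}^p\le C_p$ for every $p$.

For $\lambda\in(0,1]$ put $\Sigma=\bar E[\Phi^*\Phi]$ and $A=(\Sigma+\lambda)^{-1/2}$. Then $Q_b(g)=\langle\Sigma g,g\rangle_{\mathbb V}$.

**Lemma 8.** *If $w\ge0$ is a function of the path with $\bar Ew^{16}\le C$, then $\bar E\big[w\|\Phi A\|_{HS}^2\big]\le C\lambda^{-H}$.*

**Proof of Lemma 8.** For $k\ge1$ let $\Omega_k=\{k-1\le w+\sup_{[0,1]}|X|<k\}$. Then $p_k:=\bar P(\Omega_k)^{1/2}\le Ck^{-8}$. Let $\Sigma_k=\bar E[\mathbf 1_{\Omega_k}\Phi^*\Phi]$, so that $\Sigma_k\le\Sigma$. For every closed subspace $\mathbb V'$ of $\mathbb V$,
$$
\bar E\big[\mathbf 1_{\Omega_k}\|\Phi A\|_{HS}^2\big]\le\operatorname{Tr}\big(\Sigma_k(\Sigma_k+\lambda)^{-1}\big)\le\operatorname{codim}\mathbb V'+\lambda^{-1}\bar E\big[\mathbf 1_{\Omega_k}\|\Phi|_{\mathbb V'}\|_{HS}^2\big].\tag{17}
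$$
If $p_k\le\lambda$, take $\mathbb V'=\mathbb V$. The right side is then at most $Cp_k/\lambda\le C(p_k/\lambda)^H$.

Otherwise let $\delta=(\lambda/p_k)^H$, and let $\mathbb V'$ consist of the functions vanishing on $\delta\mathbb Z\cap[-k-1,k+1]$. On $\Omega_k$, for $g\in\mathbb V'$, each coordinate of $\Phi g$ has the form $\int g'\psi=\int g'(\psi-P_\delta\psi)$. Here $\psi$ is either $\ell_{0,r}$ or a signed indicator of the interval between $0$ and $X_0$.

The squared norm of this functional is at most $Ck^2\|\psi-P_\delta\psi\|_{L^2}^2$. For the indicator, $\|\psi-P_\delta\psi\|^2_{L^2}\le\delta\le\delta^{1/H-1}$. By Proposition 3 and the Cauchy–Schwarz inequality, (17) is at most
$$
Ck\delta^{-1}+Ck^2\lambda^{-1}p_k\,\delta^{1/H-1}\le Ck^2(p_k/\lambda)^H.
$$
Multiply by $k$ and sum. The series $\sum_kk^{3-8H}$ converges because $H>\frac12$. $\square$

Take $d_0$ from Theorem 1 with $p=32$, and put $s_\tau=(d_0+1)(1+\tau)$. The next lemma shows that the long-memory term does not involve the effective dimension $\lambda^{-H}$.

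**Lemma 9.** *Let $\tau\ge0$. Let $\eta_s=\eta(X|_{[s-\tau,s+1]})$ be a Hilbert–Schmidt operator from a fixed separable Hilbert space into $\mathbb U$, with $\bar E\|\eta\|_{HS}^{64}\le C$. Put $F_s=A\Phi_s^*\eta_s-\bar E[A\Phi^*\eta]$. For $T\ge s_\tau$,*
$$
\mathbb E\Big\|\frac1T\int_{s_\tau}^TF_s\,ds\Big\|_{HS}^2\le C(1+\tau)\Big(\frac{\lambda^{-H}}T+T^{2H-2}\Big).
$$

**Proof of Lemma 9.** Let $s\ge s_\tau$. By Theorem 1, the law of $X|_{[s-\tau,s+1]}$ has a density $\rho_0$ with $\bar E\rho_0^{32}\le C$. Lemma 8 with $w=(1+\rho_0)\|\eta\|_{HS}^2$ gives $\mathbb E\|F_s\|_{HS}^2\le C\lambda^{-H}$.

For a $\mathbb U$-valued function $\zeta$ of the path and $f\in\mathbb V$,
$$
\langle\bar E[A\Phi^*\zeta],f\rangle_{\mathbb V}^2=\big(\bar E\langle\zeta,\Phi Af\rangle\big)^2\le\bar E\|\zeta\|^2\,Q_b(Af)\le\bar E\|\zeta\|^2\,\|f\|_{\mathbb V}^2.
$$
Let $0\le t\le s-s_\tau$, and let $\rho$ be the conditional density of the window given $\mathcal F_t$. Applying the last bound to each column of $(\rho-1)\eta$, we obtain $\|\mathbb E_tF_s\|_{HS}^2\le\bar E[(\rho-1)^2\|\eta\|^2_{HS}]$. By Theorem 1,
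$$
\|\mathbb E_tF_s\|_2\le C\big(s_\tau/(s-t)\big)^{1-H}.\tag{18}
$$

We finish with a dyadic decomposition in the spirit of Peligrad and Utev (2005). Let $r_l=2^ls_\tau$ and $F^l_s=\mathbb E_{(s-r_l)\vee0}F_s$. For $s_\tau\le s\le T$,
$$
F_s=(F_s-F^0_s)+\sum_{l\ge0:\ r_l<T}(F^l_s-F^{l+1}_s)+\mathbb E_0F_s.
$$
The variables $F_s-F_s^0$ are orthogonal at time distance at least $s_\tau+1$. So their average has $L^2$ norm at most $C(s_\tau\lambda^{-H}/T)^{1/2}$.

The variable $F^l_s-F^{l+1}_s$ vanishes for $s\le r_l$, and otherwise has norm at most $C2^{-l(1-H)}$ by (18). For fixed $l$, these variables are orthogonal at time distance at least $r_{l+1}$. Their averages contribute at most
$$
C\sum_{l:\ r_l<T}(r_l/T)^{1/2}\,2^{-l(1-H)}\le C(s_\tau/T)^{1-H}.
$$
By (18), the average of $\mathbb E_0F_s$ obeys the same bound. $\square$

**Lemma 10.** *There are nonnegative random variables $\Xi,\Xi'$ with $\mathbb E\,\Xi^2\le C(\lambda^{-H}/T+T^{2H-2})$ and $\mathbb E\,\Xi'\le C/T$ such that, for all $g\in\mathcal G$,*
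$$
|Q^T(g)-Q_b(g)|+|N(g)|\le\Xi\,(Q_b(g)+\lambda)^{1/2}+\Xi'.
$$

**Proof of Lemma 10.** In the setting of Lemma 9, for any vector $e$ in the domain of $\eta$,
$$
\langle\eta_se,\Phi_sg\rangle-\bar E\langle\eta e,\Phi g\rangle=\langle F_se,A^{-1}g\rangle_{\mathbb V},\qquad\|A^{-1}g\|_{\mathbb V}^2\le C(Q_b(g)+\lambda).
$$
First take $\tau=0$, $\eta_s=\Phi_s$ and $e=g$. This gives the required bound for $Q^T(g)-Q_b(g)$, the contribution of $[0,s_0]$ being placed in $\Xi'$. Next take $\eta_s=(b(X_s),0)$, viewed as an operator on $\mathbb R$. This gives the same bound for $\frac1T\int_0^T(bg)(X_t)dt-\bar E[(bg)(X_0)]$.

Finally, for each $\tau>0$ take
$$
\eta_s=e^{M\tau}\Big(0,\ r\mapsto-\partial_r\big[2(1-r)J_{s+r-\tau,s+r}\big]\Big),
$$
which is bounded uniformly in $\tau$. Integration by parts gives
$$
\langle\eta_s,\Phi_sg\rangle=e^{M\tau}\int_0^12(1-r)\,g'(X_{s+r})\,J_{s+r-\tau,s+r}\,dr.
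$$
Averaging in $s$ and bounding the end intervals, we obtain
$$
\big|U_\tau(g)-\bar E[g'(X_0)J_{-\tau,0}]\big|\le Ce^{-M\tau}\Big(\Big\|\frac1T\int_{s_\tau}^{T\vee s_\tau}F_s\,ds\Big\|\,(Q_b(g)+\lambda)^{1/2}+\frac{1+\tau}T\Big).
$$
Integrate against $\phi(\tau)$, using Lemma 9 and Minkowski's inequality. The stationary means in $N(g)$ cancel by Proposition 2. $\square$

We can now bound the risk.

**Theorem 11.** *Under assumptions i and ii,*
$$
\sup_{b\in\mathcal B}\mathbb E\,Q_b(\hat b-b)\le C\big(T^{2H-2}+T^{-1/(1+H)}+\alpha^\kappa+h^{(1-H)/(2H)}\big).
$$
*In particular, $\hat b\to b$ in probability, uniformly on compact sets, whenever $T\to\infty$, $\alpha\to0$ and $h\to0$, at any relative speeds.*

**Proof of Theorem 11.** The function $g=\hat b-b$ is $L$-Lipschitz. The set $\Theta$ is invariant under adding constants, so (14) gives $\frac1n\sum_{k<n}\hat b(X_{t_k})=(X_T-x_0)/T$. Hence
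$$
|g(0)|\le V:=L+\frac Ln\sum_{k<n}|X_{t_k}|+\frac{|X_T-x_0|}T.
$$
By (8) we may fix $C_0$ with $\mathbb EV\le C_0/2$. We have $|D_sV|\le CT^{-1}\mathbf 1_{[0,T]}(s)$, so the Gaussian Poincaré inequality gives $\operatorname{Var}V\le CT^{2H-2}$. On $\{V>C_0\}$ we have $Q_b(g)\le CV^2\le4C(V-\mathbb EV)^2$. This event therefore contributes at most $CT^{2H-2}$ to the risk.

On $\{V\le C_0\}$ we have $g\in\mathcal G$. By (16) and Lemmas 7 and 10,
$$
Q_b(g)\le C\,\Xi\,(Q_b(g)+\lambda)^{1/2}+\Xi'',\qquad\mathbb E\,\Xi''\le Ce_n.
$$
So $Q_b(g)\le C(\Xi^2+\lambda+\Xi'')$ on this event. Choose $\lambda=T^{-1/(1+H)}$, for which $\lambda^{-H}/T=\lambda$. This proves the risk bound.

For a compact interval $I$, the Lipschitz bound on $g$ and the lower bound on the density of $\pi$ give
$$
\min\big(1,\sup_I|g|\big)^3\le C_{I,b}\,Q_b(g).\tag{19}
$$
This proves the last assertion. $\square$

Finally, we show that both powers of $T$ are necessary.

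**Theorem 12.** *For all large $T$,*
$$
\inf_{\tilde b}\,\sup_{b\in\mathcal B}\mathbb E\,Q_b(\tilde b-b)\ge c\big(T^{2H-2}+T^{-1/(1+H)}\big).
$$
*The infimum is over all estimators based on $X|_{[0,T]}$ whose values are Lipschitz functions.*

**Proof of Theorem 12.** Let $b_0(x)=-\frac{L+M}2x$, and let $b=b_0+f\in\mathcal B$ with $|f|\le\delta\le1$. The solution with drift $b$ solves the equation with drift $b_0$ and noise shifted by $u=f(X)\mathbf 1_{[0,T]}$. For adapted $v$, the relative entropy of the law of $W+\int v$ with respect to Wiener measure is at most $\frac12\mathbb E\int v^2$ (Föllmer's inequality; see Lehec, 2013). We apply this conditionally on $\mathcal F_0$. By (7) and (8), the laws of $X|_{[0,T]}$ satisfy
$$
\mathrm{KL}(b\,\|\,b_0)\le CT\int_0^\infty\frac{\min(\delta^2,r^{2H})}{r^{2H}}\,dr+C\delta^2T^{2-2H}\le CT\delta^{1/H}.\tag{20}
$$

For constant $f$ the integral term is absent. So the drifts $b_0$ and $b_0+cT^{H-1}$ have relative entropy at most one. Their stationary laws are Gaussian, with densities uniformly bounded below on $[0,1]$. The two-point method (Tsybakov, 2009, Chapter 2) gives the lower bound $cT^{2H-2}$.

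For the other term, let $\delta=1/m$ with $m$ a large integer. Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi'|\le1$ and $|\psi''|\le(L-M)/2$. For $\omega\in\{0,1\}^m$ put
$$
F_\omega(x)=\delta^2\sum_{j=0}^{m-1}\omega_j\,\psi(x/\delta-j),\qquad b_\omega=b_0+F_\omega'\in\mathcal B.
$$
By the Varshamov–Gilbert lemma, there is a set $\mathcal W$ of at least $2^{m/8}$ vectors with mutual Hamming distances at least $m/8$.

Let $\bar P_\omega$ be the stationary law on $[0,1]$ for the drift $b_\omega$. Compare the solutions started at $x_0$ on the window $[d,d+1]$. Theorem 1, (20) and Pinsker's inequality give
$$
\|\bar P_\omega-\bar P_0\|_{TV}\le Cd^{H-1}+C(d\,\delta^{1/H})^{1/2}\qquad(d\ge d_0).
$$
So this distance tends to zero as $m\to\infty$, uniformly in $\omega$.

Let $Z$ be the stationary Gaussian solution for $b_0$, and put $q(g)=\int_0^1(\int_0^rg'(Z_u)du)^2dr$. For distinct $\omega,\omega'\in\mathcal W$, let $f=F_\omega''-F_{\omega'}''$. Then $\mathbb Ef(Z_0)^2\ge c$ and $|f'|\le C/\delta$. By (8), $\mathbb Ef(Z_s)f(Z_t)\ge c$ when $|t-s|\le c\delta^{1/H}$. The covariance of $Z$ is positive because $\phi>0$, so the Hermite expansion shows that $\mathbb Ef(Z_s)f(Z_t)\ge0$ for all $s,t$. Hence
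$$
\mathbb E\,q(b_\omega-b_{\omega'})\ge c\,\delta^{1/H}.
$$

For $0<t-s\le1$, the conditional variance of $Z_t$ given $\mathcal F_s$ is at least $c(t-s)^{2H}$. Two integrations by parts against the Gaussian density give $|\mathbb E_sf(Z_t)|\le C\min(1,\delta^2(t-s)^{-2H})$, whose integral in $t$ is at most $C\delta^{1/H}$. By (9), $\mathbb E\,q(b_\omega-b_{\omega'})^2\le C\delta^{2/H}$. The Paley–Zygmund inequality yields constants $c_1,c_2>0$ such that
$$
\mathbb P\big(q(b_\omega-b_{\omega'})\ge c_1\delta^{1/H}\big)\ge c_2.\tag{21}
$$

Call a Lipschitz function $\beta$ *close to* $\omega$ if $Q_{b_\omega}(\beta-b_\omega)\le c_1c_2\,\delta^{1/H}/16$. In that case, Markov's inequality and the total variation bound give
$$
\mathbb P\big(q(\beta-b_\omega)\ge c_1\delta^{1/H}/4\big)\le c_2/4+o(1).
$$
Now $q(b_\omega-b_{\omega'})\le2q(\beta-b_\omega)+2q(\beta-b_{\omega'})$. By (21), when $m$ is large, no $\beta$ is close to two elements of $\mathcal W$.

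Take $m=\lceil C_1T^{H/(1+H)}\rceil$, with $C_1$ so large that (20) is at most $\frac14\log|\mathcal W|$. By Fano's inequality, for some $\omega\in\mathcal W$, the estimator fails to be close to $\omega$ with probability at least $\frac12$ under $b_\omega$. Its risk is then at least $c\,\delta^{1/H}\ge cT^{-1/(1+H)}$. $\square$

**Remark 2.** The estimator attains the minimax rate as soon as $\alpha^\kappa\le T^{-1/(1+H)}$, for every bandwidth $0<h\le T^{-2H/(1-H^2)}$. By (19), its squared uniform error on compact sets is then $O_{\mathbb P}(T^{-\frac23\min(2-2H,\,1/(1+H))})$. For every $H\in(\frac12,1)$, this is smaller than the pointwise bound $T^{-2(1-H)/3}$ of Comte and Marie (2019) for the uncomputable estimator.

For $H\ge1/\sqrt2$, the two-point argument above shows that the rate is also optimal for the first term of (5) alone. We make no such claim for smaller $H$, and we have not optimized $\kappa$.
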